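# Metric Entropy and the Exact Modulus of Continuity of Poisson and Empirical Processes on Geometric Classes of Sets

Claude

*Autonomous unpublished manuscript*

We study the modulus of continuity, in the metric $P(A\triangle B)$, of set-indexed Gaussian, Poisson and empirical processes at scales $h\to0$ with $nh/\log(1/h)\to\infty$. Let the packing number $N(h)$ be unbounded. For every continuous semialgebraic class, and more generally under a pathwise form of the Vapnik–Chervonenkis property, the mean modulus is at least $(1-o(1))(2h\log N(2h))^{1/2}$. This bound is asymptotically exact when the metric is doubling. It is also exact for half-spaces in $\mathbb R^d$ under any distribution that charges no hyperplane, and for orthants under any copula. In these two cases the modulus is asymptotic to $(2Dh\log(1/h))^{1/2}$, where $D=d$ for half-spaces and $D$ is an explicit integer determined by the copula for orthants.

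*AMS 2020 subject classifications:* Primary 60G17; Secondary 60F15, 62G30.

*Keywords and phrases:* Set-indexed processes, modulus of continuity, metric entropy, Sudakov minoration.

## 1. Introduction and Main Results

Einmahl and Ruymgaart [11] showed that the $\nu$th moment of the oscillation of a $d$-parameter Poisson or empirical process over cubes of side $1/m$ has order $(m^{-1}\log m)^{\nu/2}$. Their result holds for $n\ge m^{1+2\delta}$ and every d.f. $F$ with uniform marginals. They observed that this order does not reveal the dimension, and that the "actual dimension" of the process may depend on $F$.

The dimension does appear in two classical theorems. If distance is measured by the variance of an increment, both Lévy's $d$-parameter Brownian motion [16] and the Brownian sheet (Orey and Pruitt [19]) have modulus $(2dh\log(1/h))^{1/2}$. Each of these theorems concerns one particular covariance. The general entropy bounds of Dudley and Sudakov (see [10], and [9] for recent developments) lose a constant factor, and with it the dimension. Exact moduli are known for intervals (Stute [20]; Mason, Shorack, and Wellner [17]), for small rectangles [12], and for small sets in certain Vapnik–Chervonenkis (VC) classes (Alexander [1, 2]). The lower bounds in those papers come from disjoint or nearly disjoint sets. There is room for only about $1/h$ such sets of probability $h$, so this method stops at $(2h\log(1/h))^{1/2}$.

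Here we prove a lower bound that contains the full metric entropy of the class, with the constant that independent normal variables would give. No density or symmetry is required. As consequences we obtain a distribution-free form of Lévy's theorem for half-spaces, and we identify the actual dimension of every $F$. The results are stated below and proved in Section 2. Section 3 discusses the assumptions.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $\mathscr X$, and let $\tau$ be an independent Poisson$(n)$ variable. The empirical and standardized Poisson processes are
$$U_n(f)=n^{-1/2}\Big(\sum_{i\le n}f(X_i)-nPf\Big),\qquad Z_n(f)=n^{-1/2}\Big(\sum_{i\le \tau}f(X_i)-nPf\Big). \tag{1.1}$$
Let $W$ be the centered Gaussian process with covariance $P(fg)$. Sets are identified with their indicators. The index class $\mathscr C$ is assumed to satisfy the usual measurability condition (image admissible Suslin, see [10]), and we use a continuous version of $W$ on VC classes. Put $\rho(A,B)=P(A\triangle B)$ and
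$$\omega(\Lambda;h)=\sup\{|\Lambda(A)-\Lambda(B)|:A,B\in\mathscr C,\ \rho(A,B)\le h\}. \tag{1.2}$$

Let $N(h)$ be the largest number of members of $\mathscr C$ at mutual distance greater than $h$. Let $N^*(h)$ be the largest number of members of
$$\mathscr F_h=\{1_A-1_B:A,B\in\mathscr C,\ \rho(A,B)\le h\}$$
at mutual $L^1(P)$ distance greater than $h/\log(1/h)$. The class is *doubling* if every $\rho$-ball can be covered by a bounded number of balls of half the radius.

A *path* is a $\rho$-continuous map $t\mapsto C_t$ of $[0,1]$ into $\mathscr C$. It *sweeps* the points that belong to some but not all of the $C_t$. Our hypothesis is the following.

**(S)** *There is $V\ge1$ such that, for every $r\ge2$ and every finitely supported probability measure $\sigma$ on $\mathscr X$, any $r^V$ or more distinct members of $\mathscr C$ include two that are joined by a path sweeping a set of $\sigma$-measure at most $1/r$.*

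If we asked only that the two members differ on a set of $\sigma$-measure at most $1/r$, this would be Dudley's entropy characterization of VC classes. Thus (S) implies the VC property. Conversely, a VC class satisfies (S) if any two members $A,B$ are joined by a path of sets between $A\cap B$ and $A\cup B$.

Call $\mathscr C=\{C_\theta:\theta\in\Theta\}$ a *continuous semialgebraic class* if $\theta\mapsto C_\theta$ is $\rho$-continuous, and if $\Theta\subset\mathbb R^p$ and the sets $\Theta_x=\{\theta\in\Theta:x\in C_\theta\}$ have bounded complexity. The latter means that they are Boolean combinations of boundedly many polynomial inequalities of bounded degree. Balls, ellipsoids, and polyhedra with at most a given number of facets are examples under any absolutely continuous $P$.

**THEOREM 1.1.** *Suppose that $\mathscr C$ satisfies* (S), *as every continuous semialgebraic class does, and that $N(h)$ is unbounded. Let*
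$$h\to0,\qquad nh/\log(1/h)\to\infty. \tag{1.3}$$
*Then for $\Lambda=W$, $Z_n$ or $U_n$, and every $\nu\in\mathbb N$,*
$$(1-o(1))\,(2h\log N(2h))^{\nu/2}\le E\,\omega^\nu(\Lambda;h)\le(1+o(1))\,(2h\log N^*(h))^{\nu/2}. \tag{1.4}$$
*If in addition $\mathscr C$ is doubling, then*
$$E\,\omega^\nu(\Lambda;h)\sim(2h\log N(h))^{\nu/2}. \tag{1.5}$$

The lower bound is the main assertion. Half-spaces and orthants need not be doubling, but we shall see that the two sides of (1.4) agree for them as well.

Call a finite collection of points in $\mathbb R^d$ *exposed* if each of them is strictly the largest in some coordinate. If $P$ has d.f. $F$, define
$$D(F)=\max\{r:\ X_1,\dots,X_r\text{ are exposed with positive probability}\}\in\{1,\dots,d\}. \tag{1.6}$$

**THEOREM 1.2.** *Consider one of the following cases.*

(a) *$\mathscr C$ consists of the sets $\{g>0\}$ with $g$ affine on $\mathbb R^d$, every hyperplane has $P$-measure zero, and $D=d$.*

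(b) *$\mathscr C=\{[0,t]:t\in[0,1]^d\}$, $P$ has an arbitrary d.f. $F$ with Uniform$(0,1)$ marginals, and $D=D(F)$.*

(c) *$\mathscr C$ is a continuous semialgebraic class, $\Theta\subset\mathbb R^p$ is bounded with nonempty interior, $\rho(C_\theta,C_{\theta'})/|\theta-\theta'|$ is bounded away from $0$ and $\infty$, and $D=p$.*

*Then under* (1.3), *for $\Lambda=W$, $Z_n$ or $U_n$, and every $\nu\in\mathbb N$,*
$$E\,\omega^\nu(\Lambda;h)\sim(2Dh\log(1/h))^{\nu/2}. \tag{1.7}$$
*Moreover, if $h_n\downarrow0$, $nh_n$ is nondecreasing, $nh_n/\log(1/h_n)\to\infty$ and $\log(1/h_n)/\log\log n\to\infty$, then*
$$\lim_{h\downarrow0}\frac{\omega(W;h)}{(2h\log(1/h))^{1/2}}=\lim_{n\to\infty}\frac{\omega(U_n;h_n)}{(2h_n\log(1/h_n))^{1/2}}=D^{1/2}\quad\text{a.s.} \tag{1.8}$$

For Lebesgue measure, the Gaussian limit in case (b) is the theorem of Orey and Pruitt. For $d=1$, the empirical limit is Stute's theorem.

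## 2. Proofs of the Theorems

Throughout, $h$ is sufficiently small, $\ell=\log(1/h)$ and $L=\log N(2h)$. The letters $c,C$ denote positive constants that do not depend on $h$ or $n$ and may change from line to line.

We begin with three standard estimates. By (S), some path joins two sets at positive distance, and along it the distance from the starting point takes every intermediate value. Together with the VC entropy bound this gives
$$c/h\le N(h)\le h^{-C},\qquad N^*(h)\le h^{-C}. \tag{2.1}$$
In particular $c\ell\le L\le C\ell$.

Next, let $\mathscr G$ consist of sums of at most four terms $\pm1_E$, with $E$ in a fixed VC class, and suppose that $Pg^2\le v\le\frac12$ on $\mathscr G$. Dudley's entropy integral and Giné and Guillou [14, Proposition 2.1] give
$$E\sup_{\mathscr G}|W|\le C\big(v\log\tfrac1v\big)^{1/2},\qquad E\sup_{\mathscr G}|U_n|\le C\big(v\log\tfrac1v\big)^{1/2}+Cn^{-1/2}\log\tfrac1v. \tag{2.2}$$

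Finally, if $nh\ge\ell$, then (2.2) and Talagrand's inequality [21] give
$$\Pr\big(|\omega(U_n;h)-E\omega(U_n;h)|>u\big)\le C\exp\big(-c\min(u^2/h,\,un^{1/2})\big). \tag{2.3}$$
By Gaussian concentration the same bound holds for $W$, with $n=\infty$.

The proof of the lower bound rests on the following deterministic statement. *For every $\varepsilon\in(0,\frac14)$ and all small $h$, there is a finitely supported probability measure $\pi$ on the pairs $(A,B)$ with $\rho(A,B)=h$ such that every pair $(A,B)$ in its support satisfies*
$$\int\exp\Big(\frac Lh\,P\big((A\triangle B)\cap(A'\triangle B')\big)\Big)\,d\pi(A',B')\le e^{5\varepsilon L}. \tag{2.4}$$

We shall grow an increment from each member of a maximal separated family. Whenever too many increments come to share a common part, we set them aside as a group and choose new directions within that group. The result is a spread measure in the sense of [13]. The reweighting in Step 2 is due to Chazelle and Welzl [7], and the greedy extraction in Step 4 is modeled on Kupavskii and Zakharov [15].

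**Proof of (2.4).** *Step 1: Reduction to an induction.* Put
$$\alpha=1/(3V),\quad \eta=\alpha\varepsilon/4,\quad\delta=\varepsilon\eta,\quad n_0=\lceil\ell^2/h\rceil,\quad M=n_0h .$$
By (2.2) there is a realization $Y$ of $X_1,\dots,X_{n_0}$ such that
$$\big|\,|E|-n_0P(E)\,\big|\le\delta M \tag{2.5}$$
for all sets $E=(A\triangle B)\cap(A'\triangle B')$ with $P(E)\le h$. Here $|E|$ is the number of points of $Y$ in $E$, and repeated points are regarded as different.

Put $\gamma_1=(1-2\varepsilon)L/M$ and $\gamma=(1-\varepsilon)\gamma_1$. By (2.5),
$$|A\triangle B|\le2M\quad\text{and}\quad\gamma_1|A\triangle B|\le(1-\varepsilon)L\qquad\text{if }\rho(A,B)\le h. \tag{2.6}$$
By Sauer's lemma, the sets $A\triangle B$ have at most $K=M^C$ traces on any set of at most $2M$ points. Both $M$ and $K$ are $e^{o(L)}$.

Fix $A_1,\dots,A_{N(2h)}\in\mathscr C$ at mutual distance greater than $2h$. A *configuration with core* $R\subset Y$ is a family $(B_i)_{i\in I}$ in $\mathscr C$, with $I\subset\{1,\dots,N(2h)\}$, such that $\rho(A_i,B_i)\le h$ and $R\subset A_i\triangle B_i$ for all $i\in I$, and
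$$\#I\ge e^{L-\gamma_1|R|}, \tag{2.7}$$
$$\#\{i\in I:Q\subset A_i\triangle B_i\}\le e^{-\gamma_1|Q|}\,\#I\qquad\text{for all }Q\subset Y\setminus R. \tag{2.8}$$

We prove the following by induction on $k$. *If there is a configuration with core $R$ and $|R|>(2-k\eta)M$, then some finitely supported probability measure $\pi$ on pairs at distance $h$ satisfies*
$$\pi(Q\subset A\triangle B)\le(16K^2)^ke^{-\gamma|Q|}\qquad\text{for all }Q\subset Y\setminus R. \tag{2.9}$$

This will imply (2.4). Indeed, the choice $B_i=A_i$ for all $i$ is a configuration with empty core, so (2.9) holds with $R=\varnothing$ and $k=\lfloor2/\eta\rfloor+1$. Write $S=A\triangle B$ and $S'=A'\triangle B'$. Summing over the traces on $S\cap Y$ gives
$$\int e^{\gamma|S\cap S'|}\,d\pi(A',B')\le K(16K^2)^k=e^{o(L)}.$$
Since $(1-3\varepsilon)L\le\gamma M\le L$, (2.5) gives $LP(S\cap S')/h\le\gamma|S\cap S'|+4\varepsilon L$, and (2.4) follows.

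For $k=0$ the inductive statement is vacuous by (2.6). Now let $k\ge1$, fix a configuration as in the statement, and put $q=\#I$. By (2.6) and (2.7), $q\ge e^{\varepsilon L}$.

*Step 2: Choosing paths.* We assign paths to indices one at a time. At each stage give the point $x\in Y$ weight $2^{s(x)}$, where $s(x)$ is the number of paths already chosen that sweep $x$. Let $\sigma$ be the normalized weight, and put $r=q^{1/(2V)}$.

The $B_i$ are distinct. As long as at least $q^{1/2}$ indices have no path, (S) supplies two such indices $i\ne j$ and a path from $B_i$ to $B_j$ that sweeps $\sigma$-measure at most $1/r$. Assign this path to $i$. Each assignment multiplies the total weight by at most $1+1/r$. At the end, therefore, $2^{s(x)}\le n_0e^{q/r}$, and so
$$s(x)\le q^{1-\alpha}\qquad\text{for all }x\in Y. \tag{2.10}$$

Discard the indices with no path and those whose path sweeps a point of $R$. At most $q^{1/2}+2Mq^{1-\alpha}$ indices are lost, so the remaining set $I_1$ has at least $3q/4$ elements.

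The path of $i\in I_1$ ends at a set $B_j$ with $\rho(A_i,B_j)>h$. Stop it when its distance from $A_i$ first equals $h$. Subdivide the stopped path as $B_i=B_i(0),\dots,B_i(e_i)$, with consecutive sets at distance at most $\delta h$, and put
$$S_i(t)=(A_i\triangle B_i(t))\cap Y.$$
Each $S_i(t)$ contains $R$. By (2.5), $S_i(t)$ and $S_i(t+1)$ differ in at most $2\delta M$ points.

*Step 3: Advancing along the paths.* For a choice of integer times $0\le t_i\le e_i$, $i\in I_1$, put $\lambda(Q)=\#\{i\in I_1:Q\subset S_i(t_i)\}$. Call the choice *admissible* if
$$\lambda(Q)\le8Kq\,e^{-\gamma|Q|}\qquad\text{for all }Q\subset Y\setminus R. \tag{2.11}$$
The choice $t_i\equiv0$ is admissible by (2.8).

When $|Q|\le2\eta M$, the inequality in (2.11) holds for every choice of times. Indeed, if $Q\subset S_i(t_i)$, then either $Q\subset S_i(0)$ or the path of $i$ sweeps a point of $Q$. Hence (2.8) and (2.10) give
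$$\lambda(Q)\le qe^{-\gamma_1|Q|}+2Mqe^{-4\eta L}\le2qe^{-\gamma|Q|}.$$

Fix an admissible choice that maximizes $\sum t_i$, and write $S_i=S_i(t_i)$. Call $i$ *blocked* if $t_i<e_i$. For $i,j\in I_1$ define
$$u_{ij}=|(S_i\cap S_j)\setminus R|,\qquad w_{ij}=e^{\gamma_1u_{ij}}\,1\{u_{ij}\ge\eta M\}.$$

Let $i$ be blocked. Increasing $t_i$ by one violates (2.11) for some $Q\subset Y\setminus R$. Necessarily
$$Q\subset S_i(t_i+1),\qquad |Q|>2\eta M,\qquad\lambda(Q)+1>8Kqe^{-\gamma|Q|}.$$
Since $R\cup Q\subset S_i(t_i+1)$, (2.6) and (2.7) show that $qe^{-\gamma|Q|}\ge1$. Thus $\lambda(Q)\ge4Kqe^{-\gamma|Q|}$. Every index $j$ counted by $\lambda(Q)$ satisfies
$$u_{ij}\ge|Q|-2\delta M\ge(1-\varepsilon)|Q|\ge\eta M,$$
and hence $w_{ij}\ge e^{\gamma|Q|}$. It follows that
$$\sum_{j\in I_1}w_{ij}\ge4Kq\qquad\text{for every blocked }i. \tag{2.12}$$

*Step 4: Extracting larger cores.* For nonempty $J\subset I_1$ put $R_J=\bigcap_{i\in J}S_i$. Call $J$ a *clump* if
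$$|R_J\setminus R|\ge\eta M\quad\text{and}\quad\#J\ge qe^{-\gamma_1|R_J\setminus R|}.$$
As long as the remaining indices contain a clump, remove one that maximizes $e^{\gamma_1|R_J|}\#J$.

For each removed clump, $(B_i(t_i))_{i\in J}$ is a configuration with core $R_J$. Property (2.7) is immediate. If (2.8) failed for some $Q\subset Y\setminus R_J$, then $\{i\in J:Q\subset S_i\}$ would be a clump with a larger value, contrary to the choice of $J$.

Let $I_2$ be the set of indices left at the end, and fix $j\in I_1$. Divide $I_2$ into at most $K$ groups according to the trace $Q$ of $S_i$ on $S_j\setminus R$. No group is a clump, so a group with $|Q|\ge\eta M$ has fewer than $qe^{-\gamma_1|Q|}$ members. Therefore
$$\sum_{i\in I_2}w_{ij}\le Kq. \tag{2.13}$$
Summing (2.13) over $j$ and comparing with (2.12), we find that $I_2$ contains at most $q/4$ blocked indices. Delete these from $I_1$. The resulting set $I_3$ has at least $q/2$ elements, and each of them either lies in a removed clump or has $t_i=e_i$.

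*Step 5: Mixing.* For each removed clump $J$ we have $|R_J|>(2-(k-1)\eta)M$, so the induction hypothesis supplies a measure $\pi_J$. Define $\pi$ as follows. Choose $i$ uniformly from $I_3$. If $i$ lies in a removed clump $J$, draw a pair from $\pi_J$. Otherwise take the pair $(A_i,B_i(e_i))$.

Let $Q\subset Y\setminus R$. By (2.6) we may assume $|Q|\le2M$. In both cases, the conditional probability given $i$ that $Q\subset A\triangle B$ is at most $(16K^2)^{k-1}e^{-\gamma|Q\setminus S_i|}$. In the first case this uses $R_J\subset S_i$. Group the indices by the trace $Q\cap S_i$ and apply (2.11) to each of the at most $K$ traces. This gives
$$\pi(Q\subset A\triangle B)\le(16K^2)^{k-1}\cdot\frac2q\cdot K\cdot8Kq\,e^{-\gamma|Q|},$$
which is (2.9). The proof of (2.4) is complete.

**Proof of (1.4) for the Gaussian Process.** Regard $\pi$ as a law on the functions $f=1_A-1_B$. We use a planting argument, as in Mossel, Niles-Weed, Sun, and Zadik [18]. Restrict $W$ to the finite algebra generated by the pairs in the support of $\pi$, and put $\beta=(2L/h)^{1/2}$. Let $\mathbb Q$ be the law of
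$$g\mapsto W(g)+\beta P(fg),$$
where $f$ has law $\pi$ and is independent of $W$. The density of $\mathbb Q$ with respect to the law of $W$ is $\int e^{\beta W(f')-L}d\pi(f')$. Its relative entropy is therefore
$$H=\int E\log\Big\{\int\exp\big(\beta W(f')+\beta^2P(ff')-L\big)\,d\pi(f')\Big\}\,d\pi(f). \tag{2.14}$$

Fix $f$, let $S$ and $S'$ be the supports of $f$ and $f'$, and write $W(f')=W(f'1_S)+W(f'1_{S^c})$. The VC entropy bound holds uniformly over probability measures, in particular for $P(\cdot\mid S)$. Dudley's integral thus gives
$$E\max_{f'}W(f'1_S)\le Ch^{1/2}.$$
Take this maximum outside the logarithm in (2.14), and apply Jensen's inequality to what remains. We have $P(ff')\le P(S\cap S')$, and $W(f'1_{S^c})$ has variance $h-P(S\cap S')$. By (2.4),
$$H\le CL^{1/2}+\int\log\Big\{\int e^{\beta^2P(S\cap S')/2}\,d\pi(f')\Big\}d\pi(f)\le CL^{1/2}+5\varepsilon L. \tag{2.15}$$

Let $\phi$ be the maximum of $W(f')$ over the support of $\pi$. Then $E_{\mathbb Q}\phi\ge\beta h$. Gaussian concentration gives $\log Ee^{s(\phi-E\phi)}\le s^2h/2$, so the variational formula for relative entropy gives
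$$s(E_{\mathbb Q}\phi-E\phi)\le H+s^2h/2\qquad(s>0).$$
Optimizing in $s$ yields $E\omega(W;h)\ge E\phi\ge(2hL)^{1/2}-(2hH)^{1/2}$. Since $\varepsilon$ is arbitrary,
$$E\omega(W;h)\ge(1-o(1))(2hL)^{1/2}. \tag{2.16}$$

For the upper bound, let $\mathscr F^0\subset\mathscr F_h$ be a separated family of size $N^*(h)$. Every member of $\mathscr F_h$ is within $h/\ell$ of $\mathscr F^0$ in $L^1(P)$. By (2.2) and (1.3),
$$E\big|\omega(\Lambda;h)-\max_{\mathscr F^0}\Lambda\big|=o((h\ell)^{1/2})\qquad\text{for }\Lambda=W,\ U_n. \tag{2.17}$$
The elementary bound for a Gaussian maximum now gives
$$E\omega(W;h)\le(2h\log N^*(h))^{1/2}+o((h\ell)^{1/2}). \tag{2.18}$$
Together, (2.16) and (2.18) also show that $\log N^*(h)\ge c\ell$. By concentration, $\omega(W;h)$ differs from its mean by $O(h^{1/2})$ in every $L^\nu$. This proves (1.4) for $W$.

**Proof of (1.4) for the Empirical and Poisson Processes.** It suffices to show that
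$$\|\omega(\Lambda;h)-E\omega(W;h)\|_\nu=o((h\ell)^{1/2})\qquad\text{for }\Lambda=U_n,\ Z_n. \tag{2.19}$$
We use Lindeberg's method with a smooth maximum, as in Chatterjee [5]. Put $\kappa=nh/\ell$ and $b=(\ell/h)^{1/2}\kappa^{1/6}$, so that $b\le n^{1/2}$. Define
$$\Phi(y)=b^{-1}\log\sum_{f\in\mathscr F^0}e^{by_f},\qquad p_f(y)=e^{b(y_f-\Phi(y))}.$$
By (2.1), $0\le\Phi(y)-\max_fy_f\le C\ell/b$.

The third derivative of $s\mapsto\Phi(y+sv)$ is $b^2$ times the third central moment of $(v_f)$ under the weights $p_f(y+sv)$. If $0\le s\le1$ and $\max_f|v_f|\le3n^{-1/2}$, these weights are at most $e^6p_f(y)$. The derivative is then bounded in absolute value by
$$Cb^2\sum_fp_f(y)|v_f|^3. \tag{2.20}$$

Let $\xi=(f(X_1)-Pf)_{f\in\mathscr F^0}$, so that $|\xi_f|\le2$ and $E|\xi_f|^3\le2h$. We pass from $U_n$ to $U_{2n}$ by replacing the summands $n^{-1/2}\xi$, one at a time, with $(2n)^{-1/2}(\xi'+\xi'')$, where $\xi',\xi''$ are independent copies. The first two moments agree, and each summand is independent of the sum of the others. Taylor's formula and (2.20) give
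$$|E\Phi(U_n)-E\Phi(U_{2n})|\le Cb^2hn^{-1/2}.$$
Keep $h$ and $b$ fixed and sum this estimate over $n,2n,4n,\dots$. By the central limit theorem the limiting vector is $W(f)-W(\mathscr X)Pf$, where $|Pf|\le h$. Hence
$$\big|E\max_{\mathscr F^0}U_n-E\max_{\mathscr F^0}W\big|\le C(\ell/b+b^2hn^{-1/2}+h)=o((h\ell)^{1/2}).$$
With (2.17) and (2.3), this proves (2.19) for $U_n$.

For the Poisson process write
$$Z_n(f)=(\tau/n)^{1/2}U_\tau(f)+n^{-1/2}(\tau-n)Pf.$$
The supremum of the last term over $\mathscr F_h$ is $O(h)$ in $L^\nu$. On $\{\tau\ge n/2\}$ apply the empirical result conditionally on $\tau$; its error bounds are uniform over such sample sizes. The complementary event has probability at most $e^{-cn}$, and on it the first term is bounded by $n^{1/2}$. This proves (2.19) for $Z_n$.

**Completion of the Proof of Theorem 1.1.** Suppose that $\mathscr C$ is doubling. Then $N(h)\le CN(2h)$. Every pair at distance at most $h$ lies in a ball of radius $3h$ about one of the $A_i$, and this ball is covered by $\ell^C$ sets of diameter at most $h/(2\ell)$. Thus $N^*(h)\le\ell^CN(2h)$, and (1.5) follows.

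It remains to verify (S) for a continuous semialgebraic class. We use the decomposition theorem of Chazelle, Edelsbrunner, Guibas, and Sharir [6]. Given $k\ge2$ semialgebraic sets of bounded complexity, it partitions $\mathbb R^p$ into at most $k^C$ connected semialgebraic cells. Each cell is contained in or disjoint from each given set, and the complexity of the cells is bounded independently of $k$.

Say that $x$ *cuts* a set $\Gamma\subset\mathbb R^p$ if $\Theta_x$ contains part but not all of $\Gamma$. For $\Gamma$ of bounded complexity, the Tarski–Seidenberg theorem makes this a semialgebraic condition on the coefficients that describe $\Theta_x$ and $\Gamma$. So the sets $\{x:x\text{ cuts }\Gamma\}$ form a VC class. A sample of size $k$ from $\sigma$ has expected uniform deviation at most $Ck^{-1/2}$ on this class. Hence some set of at most $Cr^2$ points meets every member of $\sigma$-measure greater than $1/r$.

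Apply the decomposition theorem to $\Theta$ and to the sets $\Theta_x$ for these points. For a suitable $V$ there are fewer than $r^V$ cells. None of the chosen points cuts a cell, so each cell is cut by a set of $\sigma$-measure at most $1/r$. Among $r^V$ members of $\mathscr C$, two have parameters in the same cell. A connected semialgebraic set is path connected, and a path within the cell sweeps only points that cut it. This proves (S), and with it Theorem 1.1.

**Proof of Theorem 1.2.** We shall show that in each case
$$N(h)\ge ch^{-D},\qquad N^*(h)\le\ell^Ch^{-D}. \tag{2.21}$$
All three classes are continuous and semialgebraic, with half-spaces parametrized by the unit sphere $\mathbb S^d$ of affine functions. Thus (2.21) and Theorem 1.1 give (1.7).

They also give (1.8), by the usual blocking argument. By (2.3), a deviation of $\varepsilon(h\ell)^{1/2}$ from the mean has probability at most $Ch^{c(\varepsilon)}$. For $W$, apply the Borel–Cantelli lemma along $h=a^{-k}$ with $a>1$, use monotonicity in $h$, and let $a\downarrow1$.

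For $U_n$, put $n_k=\lfloor a^k\rfloor$ and $G_n=n^{1/2}U_n$. The hypotheses make $\sum_kh_{n_k}^c$ finite for every $c>0$, and they give $1\le h_{n_k}/h_{n_{k+1}}\le n_{k+1}/n_k$. For $n_k\le n\le n_{k+1}$,
$$\omega(G_{n_k};h_{n_{k+1}})-\Delta_k\le\omega(G_n;h_n)\le\omega(G_{n_k};h_{n_k})+\Delta_k,$$
where $\Delta_k$ is the maximum of $\omega(G_n-G_{n_k};h_{n_k})$ over this block. The two moduli of $G_{n_k}$ are almost surely asymptotic to their means. Ottaviani's inequality, (2.2) and (2.3) show that almost surely, for large $k$,
$$\Delta_k\le C\big((a-1)n_kh_{n_k}\log(1/h_{n_k})\big)^{1/2},$$
with $C$ independent of $a$. Letting $a\downarrow1$ gives (1.8).

In case (c), the class is doubling and $N(h)$ has order $h^{-p}$, so (2.21) holds. In cases (a) and (b) we prove two facts.

(i) *There are disjoint sets $E_1,\dots,E_D$ of positive probability such that $A\mapsto(P(A\cap E_i))_{i\le D}$ maps $\mathscr C$ onto $\prod_i[0,P(E_i)]$.*

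(ii) *Almost surely, for $n>d$ and $k\ge1$, the functions $1_A-1_B$ have at most $Cn^D(k\log n)^C$ restrictions to $X_1,\dots,X_n$ with at most $k$ nonzero values.*

The map in (i) is 1-Lipschitz for the $\ell^1$ norm, which gives the first inequality in (2.21). For the second, take $n=\lceil\ell^3/h\rceil$. Two given members of $\mathscr F^0$ agree on the sample with probability at most $e^{-\ell^2/2}$. A given member has more than $2nh$ nonzero values with probability at most $e^{-nh/3}$. By (2.1), with probability tending to one neither event occurs for any members. Now (ii), with $k=\lceil2nh\rceil$, bounds $\#\mathscr F^0=N^*(h)$ as required.

**Proof of (i) and (ii) for Half-Spaces.** Choose affinely independent points $z_0,\dots,z_d$ in the support of $P$. For $v\in[-1,1]^d$, let $g_v$ be the affine function with $g_v(z_0)=1$ and $g_v(z_i)=v_i$. Take disjoint balls $E_i$ about $z_i$, $1\le i\le d$, so small that $g_v$ has the sign of $v_i$ on $E_i$ whenever $v_i=\pm1$. The map $v\mapsto(P(E_i\cap\{g_v>0\}))_i$ is continuous, and (i) follows from the Poincaré–Miranda theorem.

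For (ii), associate with $X_i$ the great sphere $\{g\in\mathbb S^d:g(X_i)=0\}$. Almost surely these spheres are in general position. Every trace of a half-space on the sample corresponds to an open cell of their arrangement. Each cell has a vertex, and each vertex lies on $d$ spheres and borders $2^d$ cells. It therefore suffices to count the pairs of vertices that are strictly separated by at most $k$ spheres.

Aronov, Matoušek, and Sharir [3] proved that, for $n$ hyperplanes in $\mathbb R^d$ with $d\ge2$, the sum over all cells of the squared number of faces is $O(n^d(\log n)^{\lfloor d/2\rfloor-1})$. For $d=1$ the sum is $O(n)$. The same bounds hold on the sphere: any $d+1$ of the great spheres divide it into $2^{d+1}$ simplices, and each simplex can be projected centrally into $\mathbb R^d$. Two vertices that are not antipodal and not strictly separated lie on a common cell. Hence any subarrangement has at most $Cn^d(\log n)^C$ unseparated pairs of vertices.

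Following Clarkson and Shor [8], retain each sphere independently with probability $1/(k+1)$. A pair separated by at most $k$ spheres becomes an unseparated pair of vertices of the subarrangement with probability at least $e^{-1}(k+1)^{-2d}$. Taking expectations proves (ii).

**Proof of (i) and (ii) for Orthants.** By (1.6) and countable additivity, there are distinct coordinates $j_1,\dots,j_D$ and rationals $m_i\in[0,1)$ such that each set
$$E_i=\{x:x_{j_i}>m_i,\ x_{j_l}\le m_l\text{ for }l\ne i\}$$
has positive probability. Let $t_{j_i}$ range over $[m_i,1]$, and set the other coordinates of $t$ equal to 1. Then $P(E_i\cap[0,t])$ depends only on $t_{j_i}$ and increases continuously from $0$ to $P(E_i)$. This proves (i).

Almost surely the sample has no ties in any coordinate and contains no $D+1$ exposed points. Replace the coordinates by their ranks. For $0\le a,b\le d$, let $\mathscr H_{a,b}$ be the set of tuples $(z_1,\dots,z_{a+b})$ of distinct sample points that have a *witness*. This is a pair of orthants $(A,B)$ such that $A\triangle B$ contains at most $k$ sample points, $z_i\in A\setminus B$ for $i\le a$, and $z_i\in B\setminus A$ for $i>a$. We claim that
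$$\#\mathscr H_{a,b}\le Cn^D(k\log n)^C. \tag{2.22}$$

This implies (ii). The smallest orthant $A_0$ that contains the sample points of $A\setminus B$ is determined by at most $d$ of them, and $A_0\subset A$. Those points form the union over $j$ of the $k_j$ sample points of $A_0$ with largest $j$th coordinate, for some $k_j\le k$. This leaves at most $(k+1)^d$ possibilities, and the same applies to $B\setminus A$.

We prove (2.22) by induction on $r=a+b$, using a dyadic decomposition in the spirit of [4]. The claim is trivial for $r\le D$, so let $r>D$. Fix a witness for each tuple. Let $T_{ij}$ be the largest dyadic interval of integers that contains the $j$th coordinate $z_{ij}$ of $z_i$ and no $z_{i'j}$ with $i'\ne i$. For fixed $j$ these intervals are disjoint. Put $T_i=\prod_jT_{ij}$, and call the index $i$ *anchored* if $T_i$ contains a sample point of $A\cap B$.

The *type* of a tuple records the set of anchored indices and, for each $(i,j)$, the length of $T_{ij}$ and an index $i'\ne i$ with $z_{i'j}$ in the dyadic parent of $T_{ij}$. There are $O((\log n)^{rd})$ types. Given the type, either of $z_{ij}$ and $z_{i'j}$ determines $T_{ij}$. Hence two tuples of the same type that differ in only one entry have the same boxes $T_1,\dots,T_r$.

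Fix a type. A *line in direction* $i$ is the set of all tuples of this type with prescribed entries outside position $i$. Repeatedly delete the tuples of any line that has at most $dk$ members left. For each direction, distinct nonempty lines correspond to distinct elements of $\mathscr H_{a-1,b}$ or $\mathscr H_{a,b-1}$. So (2.22) follows from the induction hypothesis if, for every type, all tuples are eventually deleted.

Suppose instead that a tuple $z$ survives. Let $\mathscr Z_i\subset T_i$ be the set of $i$th entries of the surviving tuples on the line through $z$ in direction $i$. Then $\#\mathscr Z_i>dk$. By symmetry we may assume that there are at least as many unanchored indices with $i\le a$ as with $i>a$. Let $I$ consist of all indices $i\le a$ and all anchored indices. For $i\in I$, let $J_i$ be the set of coordinates $j$ in which $T_{ij}$ is the highest of the intervals $T_{i'j}$, $i'\in I$.

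First let $i\in I$ with $i>a$. Since $z_i\notin A$, the point $z_i$ exceeds the corner of $A$ in some coordinate $j$. Every other box $T_{i'}$ with $i'\in I$ meets $A$, so $T_{i'j}$ lies below $T_{ij}$. Thus $J_i\ne\varnothing$.

Next let $i\le a$. For $w\in\mathscr Z_i$, let $(A_w,B_w)$ be the witness of the tuple in which $w$ replaces $z_i$. The orthant $A_w$ contains $w$ and meets every $T_{i'}$ with $i'\in I$. Its corner therefore lies above $T_{ij}$ for every $j\notin J_i$, and so
$$w'\in\mathscr Z_i\ \text{ and }\ w'_j\le w_j\text{ for all }j\in J_i\quad\Longrightarrow\quad w'\in A_w. \tag{2.23}$$

If $J_i$ were empty, we would have $\mathscr Z_i\subset A_w$ for every $w\in\mathscr Z_i$. Since $w\notin B_w$ and $A_w\setminus B_w$ contains at most $k$ sample points, each $w$ would be among the $k$ largest points of $\mathscr Z_i$ in some coordinate. This contradicts $\#\mathscr Z_i>dk$. Hence $J_i\ne\varnothing$ in this case too.

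If moreover $i$ is unanchored, then $\mathscr Z_i$ contains two points each of which exceeds the other in some coordinate of $J_i$. Otherwise $\mathscr Z_i$ would have a point $w$ that is largest in all these coordinates. By (2.23), and because $i$ is unanchored, this would give $\mathscr Z_i\subset A_w\setminus B_w$, and hence $\#\mathscr Z_i\le k$.

Now take two such points for every unanchored $i\le a$, and take $z_i$ for every anchored $i$. Each chosen point is strictly the largest of the collection in a coordinate of the corresponding $J_i$. We have thus found at least $r>D$ exposed sample points, a contradiction. This proves (2.22) and completes the proof of Theorem 1.2.

## 3. Some Comments

The integer $D(F)$ gives a precise meaning to the actual dimension discussed in [11]. It equals 1 for the uniform distribution on the main diagonal, which is the example given there. It equals $d$ whenever $F$ has a nonzero absolutely continuous component, as one sees by placing the thresholds $m_i$ at a density point of the set where that component has positive density. It is not the dimension of the support: the uniform distribution on the other diagonal of the unit square has $D(F)=2$.

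Our modulus refers to the metric $\rho$. The modulus of [11], taken over cubes of side $1/m$, is bounded above by $\omega(\Lambda;d/m)$. We make no claim about its exact constant.

Theorem 1.2(a) also covers nonlinear level sets. Take a $(d+1)$-dimensional space of measurable functions that contains the constants, and suppose that $P(g=0)=0$ for every nonzero $g$ in it. The sets $\{g>0\}$ are then inverse images of half-spaces in $\mathbb R^d$, so (1.7) and (1.8) hold with $D=d$. For example, $D=5$ for the positivity sets of quadratic polynomials in the plane, under any absolutely continuous distribution.

Condition (S) cannot be replaced by the VC property, even for doubling classes. Let $P$ be uniform on $[0,1]$, and take the intervals $[0,t]$ for which $t$ has a decimal expansion using only the digits 0 and 9. For $h=7\cdot10^{-k}$ no distance lies in $(h/7,h]$, so $\omega(W;h)=\omega(W;h/7)$. The bound (2.18), which needs only the VC property, shows that the lower bound in (1.4) fails.

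Nor can doubling simply be omitted from (1.5). Divide $[0,1]$ into intervals with lengths proportional to $1/(k\log^2(k+1))$, $k\ge1$, and let $\mathscr C$ consist of their initial segments and the empty set. This class satisfies (S), and $N(h)$ has order $1/h$. However, it contains $h^{-1+o(1)}$ disjoint sets of probability $h/2$, and the range of $W$ over these sets has mean asymptotic to $2(h\log(1/h))^{1/2}$. Here the upper bound in (1.4) is attained, and the mean exceeds the value in (1.5) by the factor $2^{1/2}$.

Finally, the condition on $n$ in (1.3) is needed already for intervals. When $nh$ is a constant multiple of $\log(1/h)$, the Gaussian constant is replaced by one of Erdős–Rényi type [17]. We have not determined the corresponding constants for general classes.
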